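\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}[theorem]{Algorithm}
\newcommand{\one}{\mathbf{1}}

\title{Smoothed Complexity of Maintaining Exact Security Strategies of Matrix Games with Growing Action Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the total cost of keeping an exact security strategy of a matrix game with $n$ rows while $m$ columns arrive one at a time. The nominal payoffs in $[-1,1]$ and the order of arrival are arbitrary but fixed in advance, and every payoff carries independent Gaussian noise of standard deviation $\sigma\le1$. Let $\tilde O$ hide powers of $\ln(mn/\sigma)$. We first show that the equilibrium changes only $\tilde O(n^{3/2}/\sigma^2)$ times in expectation. We then show that a warm-started shadow vertex method solves all $m$ games with $\tilde O(n^{11/4}/\sigma^2)$ expected pivots in total. Both bounds hold with one more factor $n$ when rows arrive as well. For arriving columns, the bound on changes is tight up to logarithms, in both $n$ and $\sigma$, when $n\ge C\ln(n/\sigma)$ and $1/\sigma\ge C\ln^2(n/\sigma)$. Finally, under the Orthogonal Vectors hypothesis, no algorithm has amortized update time $\sigma^{-2+\epsilon}\operatorname{poly}(n,\ln(m/\sigma))$ for a fixed $\epsilon>0$. Under that hypothesis, the exponent of $\sigma$ achieved by the simplex method is therefore optimal among all algorithms.
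\end{abstract}

\section{Introduction}
A defender whose opponent keeps discovering new attacks has to solve a long sequence of matrix games, each with one more column than the last. Li and Langbort \cite{LL} asked two questions about this process. How often does a new action force the defender to change its security strategy? How many simplex pivots does the update take if earlier work is reused? They answered both under symmetry assumptions, namely that all bases are equally likely to be optimal, and equally likely to lie on the shadow path.

With symmetry of this kind, changes are rare. If the columns of a nondegenerate game with $n$ rows arrive in random order, the $t$th one changes the equilibrium with probability at most $n/t$, by the backward analysis of randomized linear programming \cite{Sei,GW}. However, attacks need not arrive in random order. They may improve steadily, and in the worst case every arrival changes the equilibrium. We study the two questions with no symmetry at all, in the smoothed model of Spielman and Teng \cite{ST}. The nominal payoffs in $[-1,1]$ and the order of arrival are fixed arbitrarily, and independent Gaussian noise of standard deviation $\sigma\le1$ is then added to each payoff.

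Smoothed analysis of the simplex method \cite{ST,DH,HLZ,BH} concerns a single linear program (LP). For that problem, Bach and Huiberts \cite{BH} showed that the optimal dependence on the noise is $\sigma^{-1/2}$. Applying such a bound to each of $m$ successive games gives a total that is linear in $m$. For a single row, counting changes is the same as counting records of a perturbed sequence, which is studied in \cite{Dam}.

Sequences of problems have also been studied from other angles. Bhattacharya, Kiss and Saranurak \cite{BKS} maintain $\epsilon$-approximate solutions of packing and covering LPs under monotone worst-case updates in $\tilde O(\epsilon^{-3})$ amortized time, and prove conditional lower bounds for non-monotone updates and for worst-case update time. Smoothed online learning \cite{HRS,BS} bounds the regret of a learner that is free to choose its predictions. Smoothed lower bounds for dynamic graph problems appear in \cite{MP}. We know of no earlier bound, for the exact optimum under an arbitrary order of arrival, that is polynomial in $n$, $1/\sigma$ and $\ln m$.

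We prove such bounds and determine the exponent of $\sigma$. Let $L=\ln(mn/\sigma)$. While $m$ columns arrive, the equilibrium changes $O(n^{3/2}L^3/\sigma^2)$ times in expectation, and a warm-started shadow vertex method takes $O(n^{11/4}L^4/\sigma^2)$ expected pivots over the whole sequence. Both bounds hold with one more factor $n$ when both players gain actions, a case proposed as future work in \cite{LL}. For arriving columns we also give two lower bounds. When $n\ge C\ln(n/\sigma)$ and $1/\sigma\ge C\ln^2(n/\sigma)$, there are games with $\Omega(n^{3/2}L^{-5/2}/\sigma^2)$ expected changes. Under the Orthogonal Vectors hypothesis, no algorithm of any kind improves the exponent $2$ in the amortized running time while remaining polynomial in $n$ and $L$.

The upper bounds charge changes and pivots to movement of the value of the game. The main tool is that the law of the equilibrium is stable when the means of all $m$ columns are shifted at once, by an amount that depends on $m$ only logarithmically. Our algorithm is the parametric simplex method \cite{GS,Bor} applied to one constraint at a time, as in \cite{AKS}. It differs from the algorithm of \cite{LL} in that the new action determines the shadow plane, so no search path is stored. In counting pivots we use the idea of comparing all bases with those that have large slacks and multipliers, which comes from \cite{HLZ,BH,BBHK} and, in deterministic form, from \cite{KM}.

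Section 2 sets up the model and Section 3 gives the algorithm. Section 4 bounds the probability of a change, and Section 5 bounds the number of pivots. Sections 6 and 7 contain the two lower bounds, and Section 8 concludes.

\section{Smoothed Matrix Games with Growing Action Sets}
We write $\one$ for a vector of ones, $e_i$ for a standard basis vector, and $\varphi,\Phi$ for the standard normal density and distribution function. The letter $C$ denotes an absolute constant whose value may change from line to line.

In a game with payoff matrix $G$, player 1 chooses a probability vector $x$ over the rows and maximizes $x^TGy$. Player 2 chooses a probability vector $y$ over the columns and minimizes it. The value is $V=\max_x\min_yx^TGy$. Optimal strategies are also called security strategies, and a pair of them is an equilibrium. A row or column is \emph{tight} if its payoff against the opponent's strategy equals $V$.

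\begin{assumption}\label{as:model}
Let $n,m\ge2$ and $0<\sigma\le1$. The payoff matrix is $G=\bar G+\sigma\Xi$, where the nominal matrix $\bar G\in[-1,1]^{n\times m}$ is fixed and $\Xi$ has independent standard normal entries. Actions arrive one at a time in a fixed order. In \emph{one-sided growth}, we start with all rows and one column. In \emph{two-sided growth}, we start with one row and one column.
\end{assumption}

The $j$th columns of $G,\bar G,\Xi$ are $g_j,\bar g_j,\xi_j$. We put
\[
L=\ln(mn/\sigma)>1,\qquad M=5\sqrt L .
\]
The nominal matrix and the order do not depend on $\Xi$, and the algorithm does not know future actions.

\begin{lemma}\label{lem:nondeg}
Almost surely the following holds in every subgame. Against a strategy of either player with support of size $k$, at most $k$ actions of the opponent have the same payoff. The equilibrium is unique, its two supports have the same size, and the tight actions are exactly those in the supports.
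\end{lemma}
\begin{proof}
If $k+1$ actions tie, their $k$ differences from the first one, restricted to the support, form a singular $k\times k$ matrix. This has probability zero. For any equilibrium we then have
\[
|\operatorname{supp}y|\le\#\{\text{tight columns}\}\le|\operatorname{supp}x|\le\#\{\text{tight rows}\}\le|\operatorname{supp}y| ,
\]
so equality holds throughout. Fixing $y$, we see that all optimal $x$ satisfy the same inequalities with equality. The polytope of optimal $x$ is therefore a single point. The same holds for $y$.
\end{proof}

An arrival is a \emph{change} if the old equilibrium is not an equilibrium of the new game. We let $D$ be the absolute difference between the old and new values. Note that $D=0$ unless there is a change.

\begin{lemma}\label{lem:var}
The sum of $E(D)$ over all arrivals is at most $C\sqrt L$ in one-sided growth, and at most $Cn\sqrt L$ in two-sided growth.
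\end{lemma}
\begin{proof}
All values lie in $[-H,H]$, where $H=\max_{ij}|G_{ij}|$ and $E(H)\le C\sqrt L$. New columns can only lower the value, so $\sum D\le 2H$ in one-sided growth. Each new row raises the value by at most $2H$, so $\sum D\le(4n+2)H$ in two-sided growth.
\end{proof}

\section{Shadow Vertex Simplex Method Driven by the New Action}
Fix one arrival, and let $G$ now denote the subgame that includes the new action. We handicap that action by an amount $s\ge0$:
\[
G(s)=G+sJ,\qquad
J=\begin{cases}\one e_t^T&\text{if the new action is column }t,\\ -e_t\one^T&\text{if it is row }t.\end{cases}
\]
For large $s$ the old equilibrium is an equilibrium of $G(s)$, and our goal is to reach $s=0$. For a new column, player 2's LP in $G(s)$ is
\begin{equation}\label{eq:lp}
\min_{y,v}\ v+sy_t\qquad\text{s.t.}\quad Gy\le v\one,\quad \one^Ty=1,\quad y\ge0 .
\end{equation}
Only the objective depends on $s$. Lowering $s$ is thus the shadow vertex method for the projection onto $(v,y_t)$.

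\begin{algorithm}[Update]\label{alg}
Let $x$ and $V$ be the old security strategy and value, and let column $t$ arrive.
\begin{enumerate}
\item Compute $s_0=V-g_t^Tx$. If $s_0\le0$, keep the old equilibrium and stop.
\item Set $s=s_0$ and take the old optimal basis, with $y_t=0$.
\item Lower $s$ until it reaches $0$ or a reduced cost in \eqref{eq:lp} is about to become negative. If $s=0$, return the current primal and dual solutions.
\item Let the corresponding variable enter the basis, using the ratio test, and go to step 3.
\end{enumerate}
When a row arrives, apply the same steps to $-G^T$.
\end{algorithm}

We identify a basis with a pair $B=(S,T)$ of a row set and a column set of equal size. We say that $B$ is \emph{visited} if it contains the new action and, for some $s\ge0$, the game $G(s)$ has an equilibrium with supports exactly $S$ and $T$.

\begin{lemma}\label{lem:alg}
Almost surely, Algorithm \ref{alg} returns the new equilibrium, and its number $\tau$ of pivots is at most the number of visited bases.
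\end{lemma}
\begin{proof}
By symmetry we may consider a new column. All vertices of \eqref{eq:lp} are nondegenerate by Lemma \ref{lem:nondeg}. For an optimal basis with $|S|=|T|=k$, the reduced costs are the probabilities $x_i$ for $i\in S$ and the slacks of the columns outside $T$. Suppose that $a$ of the former and $b$ of the latter vanish. Then at least $k+b-1$ old columns tie against a strategy with support of size $k-a$, so $a+b\le1$.

Hence the entering and leaving variables are unique. After a pivot, all reduced costs are positive on an interval just below the current $s$. A basis is optimal on an interval of parameters, so no basis repeats. Finally, for $s<s_0$ every equilibrium of $G(s)$ uses column $t$, because otherwise it would be the old equilibrium, which column $t$ violates.
\end{proof}

If we store the inverse of the $(k+1)\times(k+1)$ matrix that defines the basis, a pivot takes $O(mn)$ arithmetic operations. Step 1 takes $O(n)$ operations for a new column.

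\section{Probability that the Equilibrium Changes}
\subsection{Shifting all columns at once}
To show that a typical change moves the value appreciably, we will add a small multiple of the new column to every old column. The shifted matrix is easy to distinguish from the original when $m$ is large. The next lemma shows that its equilibrium is not. The proof combines semi-convexity of a log-density with H\"older's inequality, in the manner of dimension-free Harnack inequalities \cite{Wang}. The point is that the curvature is governed by $n$ and $L$, not by $m$.

\begin{lemma}\label{lem:harnack}
Let $P_0$ be the law of a game with at most $n$ rows, at most $m$ columns, arbitrary means $\bar g_j$ and independent $N(0,\sigma^2)$ noise. Let $P_1$ be the law with means $\bar g_j+a_j$, where $\|a_j\|_2\le\sigma/\sqrt{nL^3}$ for all $j$. Then every event $A$ determined by $(x,y,V)$ satisfies
\[
P_0(A)\le C\,P_1(A)+Ce^{-L}.
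\]
\end{lemma}
\begin{proof}
Let $\psi=-\ln\Phi$. We first show that
\begin{equation}\label{eq:psi}
\psi''(z+u)\le C\bigl(L\psi(z)+e^{-L}\bigr)\qquad\text{whenever }|u|\le L^{-1/2}.
\end{equation}
With $h=\varphi/\Phi$ we have $\psi''(z)=h(z)(h(z)+z)\in(0,1)$. This settles the case $z\le1$, where $\psi(z)\ge\psi(1)>0$. For $z>1$, the same formula gives $\psi''(z+u)\le6z\varphi(z)e^{z/\sqrt L}$. If $z\le2\sqrt L$, we use $\varphi(z)\le2z(1-\Phi(z))\le2z\psi(z)$. If $z>2\sqrt L$, the bound is at most $Ce^{-z^2/4}\le Ce^{-L}$. This proves \eqref{eq:psi}.

Let $T$ be the support of $y$, and let $G_T$ consist of the columns in $T$. The pair $(T,G_T)$ determines $(x,y,V)$. Up to null sets, the support equals a given $T$ exactly when two conditions hold. First, $G_T$ lies in the set $R_T$ of games with a unique equilibrium that uses every column. Second, the strategy $x$ and value $V$ of $G_T$ satisfy $g_j^Tx\ge V$ for all $j\notin T$. Thus, when the means are $\bar g_j+sa_j$, the pair $(T,G_T)$ has density
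\[
p_s=1_{R_T}(G_T)\prod_{j\in T}\varphi_\sigma(g_j-\bar g_j-sa_j)\prod_{j\notin T}\Phi(z_j+sb_j).
\]
Here $\varphi_\sigma$ is the density of $N(0,\sigma^2I)$, and
\[
z_j=\frac{\bar g_j^Tx-V}{\sigma\|x\|_2},\qquad b_j=\frac{a_j^Tx}{\sigma\|x\|_2},\qquad b_j^2\le\frac1{nL^3}.
\]

Let $\mathcal E$ be the set of pairs $(T,G_T)$ with $\sum_{j\notin T}\psi(z_j)\le2nL$. Outside $\mathcal E$, the last product in $p_0$ is below $e^{-2nL}$. There are at most $m^n\le e^{nL}$ possible sets $T$, so $P_0(\mathcal E^c)\le e^{-L}$.

For $s\in[-L,1]$ we have $|sb_j|\le L^{-1/2}$. On $\mathcal E$, inequality \eqref{eq:psi} therefore gives
\[
-\frac{d^2}{ds^2}\ln p_s\le\frac{n+C(2nL^2+me^{-L})}{nL^3}\le\frac CL .
\]
Interpolating between $s=-L$ and $s=1$, we obtain $p_0\le C\,p_1^{L/(L+1)}p_{-L}^{1/(L+1)}$ on $\mathcal E$. Since $p_{-L}$ integrates to $1$, H\"older's inequality yields
\[
P_0(A\cap\mathcal E)\le C\,P_1(A)^{L/(L+1)}.
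\]
To finish, note that $p^{L/(L+1)}\le ep+e^{-L}$ for every $p\ge0$.
\end{proof}

\subsection{Charging changes to the value}
\begin{theorem}\label{thm:change}
Suppose Assumption \ref{as:model} holds. Every arrival satisfies
\[
P(\text{change})\le C\,\frac{n^{3/2}L^{5/2}}{\sigma^2}\bigl(E(D)+e^{-L}\bigr).
\]
The expected total number of changes is at most $Cn^{3/2}L^3/\sigma^2$ in one-sided growth, and at most $Cn^{5/2}L^3/\sigma^2$ in two-sided growth.
\end{theorem}
\begin{proof}
Put $\delta=\sigma/\sqrt{nL}$ and $\mu=\sigma/(MnL^{3/2})$, so that $\mu M\le\delta$ and $\mu\le1$. Consider first a new column $g$, and let $x,V$ belong to the old game. A change is the event $V-g^Tx>0$.

Given the old game, $V-g^Tx$ is normal with standard deviation $\sigma\|x\|_2\ge\sigma/\sqrt n$. For all $z$ we have $\Phi(z)\le C\Phi(z-2/\sqrt L)+e^{-L}$. Indeed, $\Phi(z)\le e^{-L}$ for $z\le-2\sqrt L$, and $(\ln\Phi)'\le C\sqrt L$ on $[-4\sqrt L,\infty)$. Hence
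\begin{equation}\label{eq:deep}
P(\text{change})\le C\,P(V-g^Tx>2\delta)+e^{-L}.
\end{equation}

Now condition on $g$, which is independent of the old game. Except with probability $Ce^{-L}$, we have $\|g\|_\infty\le M$ and so $\|\mu g\|_2\le\sigma/\sqrt{nL^3}$. Let $\tilde x,\tilde V$ belong to the game obtained by adding $\mu g$ to every old column. Lemma \ref{lem:harnack} gives
\begin{equation}\label{eq:tilt}
P(V-g^Tx>2\delta\mid g)\le C\,P(\tilde V-g^T\tilde x>2\delta\mid g)+Ce^{-L}.
\end{equation}

Let $f(x)$ be the minimum of $g_j^Tx$ over the old columns. Then
\[
(1+\mu)V_{new}=(1+\mu)\max_x\min\{f(x),g^Tx\}\le\max_x\bigl(f(x)+\mu g^Tx\bigr)=\tilde V .
\]
Also $V\ge f(\tilde x)=\tilde V-\mu g^T\tilde x$. On the event on the right of \eqref{eq:tilt}, it follows that
\[
(1+\mu)D\ge\mu\bigl(\tilde V-(1+\mu)g^T\tilde x\bigr)\ge\mu(2\delta-\mu M)\ge\mu\delta .
\]
So $P(\text{change})\le C\,P(D\ge\mu\delta/2)+Ce^{-L}$. Since $\mu\delta=\sigma^2/(5n^{3/2}L^{5/2})$, Markov's inequality proves the first claim for columns.

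For a new row $r$, a change is the event $r^Ty-V>0$. The support of $y$ has at most $n$ elements, so $\|y\|_2\ge1/\sqrt n$ and the analogue of \eqref{eq:deep} holds. We add $\mu r$ to every old row. This shifts column $j$ by $a_j=\mu r_j\one$, which satisfies the hypothesis of Lemma \ref{lem:harnack} when $\|r\|_\infty\le M$. The last step is the same with the players exchanged.

There are at most $m+n\le e^L$ arrivals, so the totals follow from Lemma \ref{lem:var}.
\end{proof}

\section{Complexity of the Iterative Method}
A change may take many pivots. We bound them by comparing visited bases with bases that are far from degenerate. Fix an arrival, and put
\[
\varepsilon=\frac{\sigma}{Mn^{3/2}\sqrt L}\le\frac1{4n},\qquad
\gamma=\frac\varepsilon n\cdot\varepsilon M=\frac{\sigma^2}{5n^4L^{3/2}} .
\]
For an equilibrium of $G(s)$ with value $V(s)$, the row slacks are $a=V(s)\one-G(s)y$ and the column slacks are $b=G(s)^Tx-V(s)\one$.

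\begin{definition}
A visited basis $(S,T)$ is \emph{robust} if, for some $s\ge0$, the game $G(s)$ has an equilibrium with supports $S,T$ in which all positive probabilities are at least $\varepsilon/n$ and all slacks outside $S$ and $T$ are at least $\varepsilon M$.
\end{definition}

\subsection{Visited bases are often robust}
\begin{lemma}\label{lem:shift}
If $\rho$ is the number of robust bases, then $E(\tau)\le C\,E(\rho)+Ce^{-L}$.
\end{lemma}
\begin{proof}
Fix a basis $B=(S,T)$ of size $k$ that contains the new action. Let $u$ and $w$ be the uniform strategies on $S$ and $T$. Define an affine map $G\mapsto G'$ that keeps the columns outside $T$ and, for $j\in T$, sets
\[
G'_{ij}=G_{ij}-\varepsilon(u^TG)_j-\varepsilon(Gw)_i-3\varepsilon M-\varepsilon M\,1[i\notin S].
\]
On the block $H=G_T$, its linear part is $H\mapsto H-\varepsilon\one u^TH-\varepsilon Hw\one^T$. The maps $H\mapsto\one u^TH$ and $H\mapsto Hw\one^T$ are commuting projections, each of rank at most $n$. So the Jacobian determinant is at least $(1-2\varepsilon)^{2n}\ge1/4$.

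The difference $G'-G$ lies in the space $W$ of matrices that vanish outside the columns $T$ and whose entries on those columns are a row term plus a column term. This space has dimension at most $2n$. Let $\Pi$ be the orthogonal projection onto $W$, and let $\mathcal E_B$ be the event
\[
\|u^TG\|_\infty\le M,\qquad\|Gw\|_\infty\le M,\qquad\|\Pi\Xi\|_F\le6\sqrt{nL}.
\]
Each entry of $u^T\Xi$ and $\Xi w$ has variance $1/k$, so Gaussian tail bounds give $P(\mathcal E_B^c)\le3e^{-7kL}$. On $\mathcal E_B$ we have $\|G'-G\|_F\le6\varepsilon Mn=6\sigma/\sqrt{nL}$. The ratio of the Gaussian densities at $G'$ and at $G$ is then
\[
\exp\Bigl(-\frac{\langle\Pi\Xi,G'-G\rangle}{\sigma}-\frac{\|G'-G\|_F^2}{2\sigma^2}\Bigr)\ge e^{-54}.
\]

Suppose that $\mathcal E_B$ holds and that $B$ is visited in $G$, with equilibrium $(x,y)$ at parameter $s$. Put
\[
x'=(1-\varepsilon)x+\varepsilon u,\qquad y'=(1-\varepsilon)y+\varepsilon w,\qquad s'=(1-\varepsilon)s.
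\]
For both forms of $J$, the vectors $(x'-x)^TJ$ and $J(y'-y)$ have equal entries. Hence there are numbers $c_1,c_2$, independent of $i$ and $j$, such that
\begin{align*}
(G'(s')y')_i&=(1-\varepsilon)(G(s)y)_i+c_1-\varepsilon M\,1[i\notin S],\\
(x'^TG'(s'))_j&=(1-\varepsilon)(x^TG(s))_j+c_2+
\begin{cases}-\varepsilon x'^TGw-3\varepsilon M,&j\in T,\\ \varepsilon(u^TG)_j,&j\notin T.\end{cases}
\end{align*}
So $(x',y')$ is an equilibrium of $G'(s')$, with slacks at least $\varepsilon M$ outside $S$ and $T$. Its positive probabilities are at least $\varepsilon/n$. Thus $B$ is robust in $G'$.

A change of variables now gives
\[
P(B\text{ visited})\le C\,P(B\text{ robust})+3e^{-7kL}.
\]
There are at most $(mn)^k\le e^{kL}$ bases of size $k$. Summing over $B$ and using Lemma \ref{lem:alg} completes the proof.
\end{proof}

\subsection{Counting robust bases}
\begin{lemma}\label{lem:count}
Almost surely, $\rho\le CL\cdot1[\text{change}]+C\sqrt{LD/\gamma}$.
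\end{lemma}
\begin{proof}
If there is no change, then almost surely the new action has positive slack against the old equilibrium for every $s\ge0$. No equilibrium of $G(s)$ uses it, and $\rho=0$.

Otherwise, choose for each robust basis a parameter and an equilibrium as in the definition. Take two of them, $(x,y,s)$ and $(x',y',s')$, with slacks $a,b$ and $a',b'$. Let $\lambda,\lambda'$ be the probabilities of the new action. Expanding the slacks gives
\[
x'^Ta+y'^Tb+x^Ta'+y^Tb'=(s-s')(x^TJy'-x'^TJy)=(s-s')(\lambda'-\lambda).
\]
All terms on the left are nonnegative. Some action belongs to one basis and not to the other, and it contributes at least $\gamma$. We may therefore order the robust bases so that $s_1>\dots>s_\rho$, and then
\[
\varepsilon/n\le\lambda_1<\dots<\lambda_\rho\le1,\qquad(s_i-s_{i+1})(\lambda_{i+1}-\lambda_i)\ge\gamma .
\]

The function $V(s)$ is monotone and runs between the old and new values. The owner of the new action can reuse its strategy from $s_i$ at $s_{i+1}$, so $|V(s_i)-V(s_{i+1})|\ge\lambda_i(s_i-s_{i+1})$. With $r_i=\lambda_{i+1}/\lambda_i-1$, we obtain
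\[
\sum_i\frac1{r_i}\le\frac D\gamma,\qquad\sum_i\ln(1+r_i)\le\ln\frac n\varepsilon\le CL .
\]
At most $CL$ indices have $r_i\ge1$. The other indices satisfy $\sum r_i\le CL$, so there are at most $\sqrt{CLD/\gamma}$ of them by the Cauchy--Schwarz inequality.
\end{proof}

\begin{theorem}\label{thm:pivots}
Suppose Assumption \ref{as:model} holds. At every arrival, Algorithm \ref{alg} satisfies
\[
E(\tau)\le C\,\frac{n^{11/4}L^{7/2}}{\sigma^2}\bigl(E(D)+e^{-L}\bigr).
\]
The expected total number of pivots is at most $Cn^{11/4}L^4/\sigma^2$ in one-sided growth, and at most $Cn^{15/4}L^4/\sigma^2$ in two-sided growth.
\end{theorem}
\begin{proof}
Let $p=P(\text{change})$. Since $D=0$ when there is no change, $E(\sqrt D)\le\sqrt{pE(D)}$. Lemmas \ref{lem:shift} and \ref{lem:count} give
\[
E(\tau)\le C\Bigl(Lp+\sqrt{LpE(D)/\gamma}+e^{-L}\Bigr).
\]
By Theorem \ref{thm:change}, the first two terms are at most $Cn^{3/2}L^{7/2}\sigma^{-2}$ and $Cn^{11/4}L^{5/2}\sigma^{-2}$, respectively, times $E(D)+e^{-L}$. The totals follow from Lemma \ref{lem:var}.
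\end{proof}

\begin{corollary}\label{cor:time}
In one-sided growth under Assumption \ref{as:model}, the exact equilibrium can be maintained with $O(n^{15/4}L^4/\sigma^2)$ expected arithmetic operations per arrival, amortized over the $m$ columns.
\end{corollary}

\section{An Example with Many Changes}
We now show that the one-sided bound of Theorem \ref{thm:change} has the correct powers of both $n$ and $\sigma$. A method that maintains an optimal basis pivots at least once per change, so the power of $\sigma$ in Theorem \ref{thm:pivots} is also optimal.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C_0$ with the following property. Let $0<\sigma\le1$ and $n\ge3$, put $\ell=\ln(n/\sigma)$, and suppose that $n\ge C_0\ell$ and $1/\sigma\ge C_0\ell^2$. Then there is an instance of one-sided growth with
\[
m=\Theta\bigl(n^{3/2}\sigma^{-2}\ell^{-5/2}\bigr)
\]
columns in which player 1's security strategy changes at least $m/25$ times in expectation.
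\end{theorem}

We use the following form of the matrix deviation inequality \cite{Sch}. It is \cite[Theorem 11.1.5]{Ver}, applied to the $\ell_1$ unit ball and combined with Gaussian concentration.

\begin{lemma}\label{lem:dev}
Let $Z$ be a $p\times q$ standard Gaussian matrix and $\xi$ a standard Gaussian vector in $\mathbb R^p$. Let $F:\mathbb R^p\to\mathbb R$ be positively homogeneous and subadditive, with $F(z)\le b\|z\|_2$. For $t\ge0$, with probability at least $1-e^{-t^2/2}$, every $y\in\mathbb R^q$ satisfies
\[
\bigl|F(Zy)-\|y\|_2\,E F(\xi)\bigr|\le Cb\bigl(\sqrt{\ln 2q}+t\bigr)\|y\|_1 .
\]
\end{lemma}

The example runs in phases. In each phase, a family of nearly constant columns gently pulls player 1 in $r$ random directions, and steep columns block those directions. The blocks are then moved inward in small steps. A constant fraction of the steps force a change, yet a whole phase lowers the value only by about $\sigma\sqrt{\ell/n}$.

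\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{Parameters.} Let $A\ge1$ be a large absolute constant. We choose $C_0$ after $A$. Put
\[
\eta=A\sqrt{\ell/n},\qquad\beta=\frac1{2A\sqrt\ell},\qquad a=2\beta\eta=\frac1{\sqrt n},\qquad\omega=2\sigma\eta .
\]
Let $r$ be the largest multiple of $4$ not exceeding $(\beta/48a)^2$, and put
\[
w=\frac\omega{ra},\qquad\theta=\sigma A\sqrt\ell\,(27\eta+r^{-1/2}),\qquad R=\Bigl\lfloor\frac a\theta\Bigr\rfloor,\qquad K=\Bigl\lfloor\frac1{64\omega}\Bigr\rfloor .
\]
For large $C_0$ we have
\[
r=\Theta(n/\ell),\qquad R=\Theta(1/(\sigma\ell)),\qquad K=\Theta(\sqrt{n/\ell}/\sigma),
\]
as well as $r\le n$, $w\le1/(32n)$, $a\le1/8$, $27\eta<1$ and $rR/4\ge n+r$.

\emph{Construction.} We choose the nominal matrix at random, independently of $\Xi$. Let $H$ be an $n\times Kr$ standard Gaussian matrix with columns $h_{k,i}$, where $k\le K$ and $i\le r$. Let $v_k=-16k\omega$. Phase $k$ consists of the following nominal columns, in this order.
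\begin{enumerate}
\item There are $n$ \emph{flat} columns, each equal to $v_k\one+w\beta\sum_ih_{k,i}$.
\item There are $r$ \emph{opening} columns $(v_k+2a)\one-\beta h_{k,i}$, one for each direction $i$.
\item There are $rR/4$ \emph{test} columns. For each one, draw a direction $i$ uniformly and independently. If this is the $q$th draw of $i$ in the phase, the column is
\[
\bigl(v_k+2a-a\min\{q,R\}/R\bigr)\one-\beta h_{k,i}.
\]
\end{enumerate}
Opening and test columns are called \emph{steep}. The total $m=K(n+r+rR/4)$ has the claimed order and is at most $(n/\sigma)^2$. At least half of the columns are test columns.

\emph{A typical event.} For $A$ large, the following hold together with probability at least $0.99$.
\begin{enumerate}
\item[(a)] All entries of $\beta H$ lie in $[-1/2,1/2]$.
\item[(b)] In each phase, the sum of $\xi_j/n$ over the flat columns and the sum of $\xi_j/n$ over the opening columns both have maximum norm at most $\eta$.
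\item[(c)] For all vectors $c$ and $y$,
\[
\max_i(\beta Hc+\sigma\Xi y)_i\ge\tfrac\beta3\|c\|_2-\eta(\beta\|c\|_1+\sigma\|y\|_1).
\]
\item[(d)] For each phase and each strategy $x$, some flat column $j$ of the phase has $-\xi_j^Tx\ge\|x\|_2/3-\eta$.
\item[(e)] For each strategy $x$, fewer than $r/4$ columns have $|\xi_j^Tx|>A\sqrt\ell\,(\|x\|_2+r^{-1/2})$.
\end{enumerate}
Statements (a) and (b) are union bounds. For (c) and (d), let $F(z)$ be the maximum of $x^Tz$ over probability vectors $x\in\mathbb R^n$ with entries at most $2/n$. Then $F(z)\le\max_iz_i$, and we may take $b=\sqrt{2/n}$. Putting weight $2/n$ on the larger entry of each of $\lfloor n/2\rfloor$ disjoint pairs shows that $EF(\xi)\ge1/3$. We apply Lemma \ref{lem:dev} with $t=10\sqrt\ell$ to $[H\ \Xi]$ for (c), and to the negated transpose of each phase's flat noise for (d). For (e), we apply it to $\Xi^T$, with $F$ the Euclidean norm of the $r/4$ entries of largest absolute value. In that case $b=1$ and $EF(\xi)\le C\sqrt{r\ell}$.

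Assume (a)--(e). Let $(x,y,V)$ be the equilibrium and value just before a test column of phase $k$ arrives.

\emph{Most directions are in use.} Give weight $1/n$ to each flat column of phase $k$ and weight $w$ to each of its opening columns, and divide by $1+wr$. The vectors $h_{k,i}$ cancel. Using (b) and $wra=\omega$, we get
\begin{equation}\label{eq:up}
V\le v_k+2wra+2\sigma\eta=v_k+3\omega .
\end{equation}
Under $y$, let $U_{k'}$ be the weight of the flat columns of phase $k'$, and let $Y_{k',i}$ be the weight of its steep columns of direction $i$. Put $U=\sum_{k'<k}U_{k'}$, $Y=\sum_{k',i}Y_{k',i}$ and $c_{k',i}=wU_{k'}-Y_{k',i}$. Then
\[
\bar Gy=\kappa\one+\beta Hc,\qquad\kappa\ge v_k+16\omega U+aY,\qquad\|c\|_1\le wr+Y .
\]
Since $V=\max_i(Gy)_i$, statement (c) gives
\begin{equation}\label{eq:down}
V\ge v_k+16\omega U+\frac a2Y+\frac\beta3\|c\|_2-\omega .
\end{equation}
Comparing with \eqref{eq:up}, we find $U\le1/4$, $Y\le8wr\le1/4$ and $\|c\|_2\le12wra/\beta$. In particular $U_k\ge1/2$, so each direction with $Y_{k,i}=0$ has $c_{k,i}\ge w/2$. The number of such directions is at most $(24ra/\beta)^2\le r/4$.

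\emph{The noise at $x$ is small.} Take any flat column $j$ of phase $k$ with weight $1$, and the opening columns with weight $w$ each. All of them pay at least $V$ against $x$, so
\[
(1+wr)(V-v_k)\le2\omega+\sigma\xi_j^Tx+\sigma\eta .
\]
By \eqref{eq:down}, $V-v_k\ge-\omega$, and hence $\sigma\xi_j^Tx\ge-4\omega=-8\sigma\eta$. Statement (d) now gives $\|x\|_2\le27\eta<1$. By (e), fewer than $r/4$ columns have $|\sigma\xi_j^Tx|>\theta$.

\emph{Counting changes.} Call a direction of phase $k$ \emph{exposed} if it has been drawn fewer than $R$ times and has a tight column $j$ with $\sigma\xi_j^Tx\ge-\theta$. At most $r/4$ directions have been drawn $R$ times, so at least $r/4$ directions are exposed.

We have shown that, with probability at least $0.99$, there are at least $r/4$ exposed directions and $x$ is not pure. This last event does not depend on the next draw or on the noise of the next column. If the next direction is exposed, the new nominal column satisfies
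\[
\bar g^Tx\le\bar g_j^Tx-a/R\le V+\theta-a/R\le V .
\]
With probability at least $1/2$, we then have $g^Tx<V$. The new column is now the unique best response to $x$. Since $x$ is not pure, Lemma \ref{lem:nondeg} shows that $x$ is no longer optimal.

Thus each test column changes $x$ with probability at least $0.99/8>1/9$, and the expected number of such changes is at least $m/18$. Outcomes that violate (a) contribute at most $m/100$. So some choice of $H$ and of the draws satisfies (a) and gives at least $m/25$ expected changes. Under (a), all nominal entries lie in $[-1,1]$.
\end{proof}

\section{A Lower Bound for Every Algorithm}
Algorithm \ref{alg} scans all columns at every pivot, and one might hope that a data structure could avoid this. We show that, under a standard hypothesis, nothing improves the power of $\sigma$ in Corollary \ref{cor:time}.

The Orthogonal Vectors problem asks whether two sets $P,Q\subset\{0,1\}^d$ of size $N$ contain $p\in P$ and $q\in Q$ with $p^Tq=0$. The Orthogonal Vectors hypothesis says that, for every $\epsilon>0$, no bounded-error randomized algorithm solves it in time $N^{2-\epsilon}\operatorname{poly}(d)$. It follows from the randomized Strong Exponential Time Hypothesis \cite{Wil}.

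We assume the hypothesis for the machine on which the algorithm runs, and we allow that machine to sample normal variables. A word RAM is covered if payoffs are read to a requested number of digits, because digits of a normal variable can be generated on demand \cite{Kar}.

\begin{theorem}\label{thm:ov}
Suppose the Orthogonal Vectors hypothesis holds, and fix $\epsilon,c>0$. No algorithm has both of the following properties on all instances of one-sided growth under Assumption \ref{as:model}.
\begin{enumerate}
\item With probability at least $0.9$, after every arrival it outputs a vector within $\ell_1$ distance $\sigma$ of player 1's security strategy.
\item Its expected total running time is $O\bigl(m\,\sigma^{-2+\epsilon}(nL)^c\bigr)$.
\end{enumerate}
\end{theorem}

The reduction stores $P$ in the first columns. It then steers the security strategy through points that encode the vectors of $Q$. The steering fails exactly when there is an orthogonal pair.

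\begin{proof}
We may assume $\epsilon\le1$. Let $K=\lceil\sqrt N\rceil$, and repeat vectors so that $Q$ has $K^2$ members. Draw $\theta_1,\dots,\theta_K\in\{\pm1\}^{d'}$ at random, with $d'=\lceil C\ln2K\rceil$. With probability at least $0.99$, we have $|\theta_k^T\theta_{k'}|\le d'/10$ for all $k\ne k'$. Put
\[
a=\frac1{5d},\qquad\eta=\frac a{2K},\qquad\mu=\frac\eta{100d},\qquad\nu=\frac{\mu a}{50},
\]
and let $v_k=-k\eta$ and $a_l=2a-l\eta$ for $k,l\le K$.

\emph{Construction.} Use $n=2(d+1+d')$ rows, grouped in pairs. The differences of the probabilities within the pairs map the strategies onto the $\ell_1$ unit ball of points $(z,u)$, where $z=(z_0,\dots,z_d)$ and $u\in\mathbb R^{d'}$. An affine function with constant term $c_0$ and coefficients $h_i$ is the payoff of the column with entries $c_0\pm h_i$. We describe nominal columns by these functions.

First, for every $p\in P$, there arrives the \emph{data} column
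\[
z_0+\sum_{i=1}^dp_iz_i-\eta/2 .
\]
Then there are $K$ phases. Phase $k$ opens with the \emph{flat} column $v_k+\mu\theta_k^Tu$ and handles $K$ vectors of $Q$. For its $l$th vector $q$, let $\zeta=(v_k,\eta q)$ and add the \emph{pin} columns
\[
v_k+a_l-\theta_k^Tu\pm(z_i-\zeta_i)/2,\qquad i=0,\dots,d .
\]
There are $m=O(dN)$ columns, with entries in $[-2,2]$. We give the algorithm half of this nominal matrix, plus noise with $\sigma=\nu/(C\sqrt{\ln mn})$. In the analysis we double all payoffs. With probability at least $0.99$, every payoff is then within $\nu$ of its nominal value, and we assume this from now on.

Consider the moment just after the pins of $q$ have arrived. We claim that the security strategy satisfies
\begin{equation}\label{eq:decode}
\|z-\zeta\|_1\le\eta/5\ \text{ if no $p$ is orthogonal to $q$},\qquad\|z-\zeta\|_1\ge2\eta/5\ \text{ otherwise}.
\end{equation}
Every target $\zeta'$ used so far, in a phase $k'\le k$, satisfies
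\begin{equation}\label{eq:old}
v_{k'}-|\zeta_i-\zeta'_i|/2\ge v_k-\eta/2\qquad\text{for all }i .
\end{equation}
It follows that all nominal payoffs at the point $(\zeta+\eta e_0,0)$ are at least $v_k$. So the value is at least $v_k-\nu$, with or without the data columns.

\emph{An orthogonal vector exists.} If $p^Tq=0$, its data column has nominal payoff $v_k-\eta/2$ at $z=\zeta$. At the security strategy its nominal payoff is at least $v_k-2\nu$. Hence $\|z-\zeta\|_1\ge\eta/2-2\nu\ge2\eta/5$.

\emph{No orthogonal vector exists.} Remove the data columns. Let $(z,u)$ and $V$ be the security strategy and value of the remaining game, and put $\pi=a_l-\theta_k^Tu$. The current pins give
\begin{equation}\label{eq:pin}
|z_i-\zeta_i|\le2\pi+4\nu\qquad\text{for all }i .
\end{equation}
In particular $\pi\ge-2\nu$, so the current flat column gives $V\le v_k+\mu a_l+2\nu\le v_k+2\mu$. Earlier pins of phase $k$ are not tight, because each nominally exceeds a current pin by a constant of at least $\eta/2>2\nu$.

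Suppose that, for every $i$, at most one of the two current pins is tight. Define
\[
z_i^\circ=\zeta_i\pm0.4a,\qquad u^\circ=(a_l+0.1a)\theta_k/d',
\]
using the sign of the tight pin when there is one. This point has $\ell_1$ norm at most $3.9da<1$. Its nominal payoffs are as follows.
\begin{itemize}
\item Each tight current pin pays $v_k+0.1a$.
\item By \eqref{eq:old}, each pin of an earlier phase pays at least $v_k-\eta/2+a-0.21a-0.2a\ge v_k+0.3a$.
\item Each earlier flat column pays at least $v_k+\eta-\mu$.
\item The current flat column pays $v_k+\mu a_l+5\nu$, which is the smallest of these four bounds.
\end{itemize}
So every tight column actually pays more than $V$ at $(z^\circ,u^\circ)$. A small step toward that point would improve on the security strategy, which is impossible.

Both pins of some coordinate are therefore tight. Averaging them gives $v_k+\pi\le V+\nu$, so $\pi\le3\mu$. By \eqref{eq:pin}, $\|z-\zeta\|_1\le10(d+1)\mu\le\eta/5$. Since $p^Tq\ge1$ for all $p$, every data column pays at least $v_k+0.3\eta-\nu>V$ at this strategy. It is thus also the security strategy of the full game, which proves \eqref{eq:decode}.

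\emph{Running time.} Since $\sigma<\eta/10$, the outputs of the algorithm distinguish the two cases of \eqref{eq:decode} for every $q$. We have $\sigma^{-2}=O(Nd^6\ln mn)$, so the expected time is $N^{2-\epsilon/2}\operatorname{poly}(d,\ln N)$. Stopping after $100$ times this bound leaves a success probability above $2/3$. This contradicts the hypothesis.
\end{proof}

\section{Conclusion and Future Work}
When the nominal payoffs and the order of arrival are fixed before the Gaussian noise is drawn, the number of pivots needed to maintain an exact security strategy depends only polylogarithmically on the number of columns. For one-sided growth, the maximum expected number of changes is $n^{3/2}/\sigma^2$ up to logarithmic factors, in the range of Theorem \ref{thm:lower}. The warm-started simplex method has the optimal power of $\sigma$ in its total pivot count and, under the Orthogonal Vectors hypothesis, in its amortized running time.

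We have not determined the best power of $n$ in the one-sided pivot count. With the factor $\sigma^{-2}$ fixed, it lies between $3/2$ and $11/4$. We also do not know whether the extra factor $n$ for two-sided growth is necessary. Finally, Lemmas \ref{lem:harnack} and \ref{lem:shift} use that the nominal payoffs do not depend on the noise, so our upper bounds do not cover an opponent who designs new actions after observing the current strategy.

\begin{thebibliography}{99}
\bibitem{AKS} I. Adler, R. M. Karp and R. Shamir. A simplex variant solving an $m\times d$ linear program in $O(\min(m^2,d^2))$ expected number of pivot steps. \emph{J. Complexity} 3, 1987.
\bibitem{BBHK} E. Bach, A. E. Black, S. Huiberts and S. Kafer. Beyond smoothed analysis: analyzing the simplex method by the book. arXiv:2510.21613.
\bibitem{BH} E. Bach and S. Huiberts. Optimal smoothed analysis of the simplex method. arXiv:2504.04197.
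\bibitem{BKS} S. Bhattacharya, P. Kiss and T. Saranurak. Dynamic algorithms for packing-covering LPs via multiplicative weight updates. arXiv:2207.07519.
\bibitem{BS} A. Block and M. Simchowitz. Efficient and near-optimal smoothed online learning for generalized linear functions. arXiv:2205.13056.
\bibitem{Bor} K. H. Borgwardt. The average number of pivot steps required by the simplex-method is polynomial. \emph{Z. Oper. Res.} 26, 1982.
\bibitem{DH} D. Dadush and S. Huiberts. A friendly smoothed analysis of the simplex method. \emph{SIAM J. Comput.} 49, 2020.
\bibitem{Dam} V. Damerow, B. Manthey, F. Meyer auf der Heide, H. R\"acke, C. Scheideler, C. Sohler and T. Tantau. Smoothed analysis of left-to-right maxima with applications. \emph{ACM Trans. Algorithms} 8, 2012.
\bibitem{GW} B. G\"artner and E. Welzl. A simple sampling lemma: analysis and applications in geometric optimization. \emph{Discrete Comput. Geom.} 25, 2001.
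\bibitem{GS} S. Gass and T. Saaty. The computational algorithm for the parametric objective function. \emph{Naval Res. Logist. Quart.} 2, 1955.
\bibitem{HRS} N. Haghtalab, T. Roughgarden and A. Shetty. Smoothed analysis of online and differentially private learning. arXiv:2006.10129.
\bibitem{HLZ} S. Huiberts, Y. T. Lee and X. Zhang. Upper and lower bounds on the smoothed complexity of the simplex method. \emph{TheoretiCS}, 2025.
\bibitem{Kar} C. F. F. Karney. Sampling exactly from the normal distribution. \emph{ACM Trans. Math. Software} 42, 2016.
\bibitem{KM} T. Kitahara and S. Mizuno. A bound for the number of different basic solutions generated by the simplex method. \emph{Math. Program.} 137, 2013.
\bibitem{LL} L. Li and C. Langbort. Iterative computation of security strategies of matrix games with growing action set. arXiv:1711.02303.
\bibitem{MP} U. Meir and A. Paz. Smoothed analysis of dynamic graph algorithms. arXiv:2502.13007.
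\bibitem{Sch} G. Schechtman. Two observations regarding embedding subsets of Euclidean spaces in normed spaces. \emph{Adv. Math.} 200, 2006.
\bibitem{Sei} R. Seidel. Small-dimensional linear programming and convex hulls made easy. \emph{Discrete Comput. Geom.} 6, 1991.
\bibitem{ST} D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. \emph{J. ACM} 51, 2004.
\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}, first edition. Cambridge University Press, 2018.
\bibitem{Wang} F.-Y. Wang. Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. \emph{Probab. Theory Related Fields} 109, 1997.
\bibitem{Wil} R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. \emph{Theoret. Comput. Sci.} 348, 2005.
\end{thebibliography}
\end{document}
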